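\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Generalization in Kernel Regression via a Sampling Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel regression can predict well with little or no regularization, because the tail of the kernel's spectrum acts as a ridge penalty. Barzilai and Shamir made this precise with a bias and variance bound that applies to common kernels and requires no sub-Gaussianity. We give a short proof of their bound in its full generality. The proof rests on one observation: the population norm of a function is controlled by its norm on the sample together with its RKHS norm. This follows from the triangle inequality, and it replaces the block decomposition of the estimator used in the original proof. Beyond basic linear algebra and probability, we use only the Golden--Thompson inequality. The argument also gives explicit constants and a better dependence on the conditioning of the kernel matrix. As a consequence, for eigenvalues decaying as $i^{-1-a}$, the variance bound for min-norm interpolation improves from $\tilde\bigo(n^{2a})$ to $\tilde\bigo(n^{a})$.
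\end{abstract}

\section{Introduction}

A predictor that fits noisy labels exactly can still have a small test error. For linear regression, \citet{bartlett} and \citet{tsigler} explained this by dividing the features into a low-dimensional \emph{head}, which learns the signal, and a high-dimensional \emph{tail}, which absorbs the noise.

Their distributional assumptions fail for many kernels. \citet[Theorem 2]{bs} replaced these assumptions by pointwise bounds on a few sums of squared eigenfunctions. The resulting theorem allows any regularization, infinitely many features, unordered eigenvalues and targets outside the RKHS. It is the main result of their paper, from which they derive benign overfitting, nearly tempered overfitting and regularized learning rates. Its proof takes ten lemmas, and tracks how the head and tail of the estimator interact.

In this paper, we show that this interaction never has to be computed. We use the head and the tail to compare two \emph{norms}, and then apply the comparison to the estimator as a whole. Our results are as follows:
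\begin{enumerate}
\item \textbf{A deterministic analysis through a sampling inequality (Lemmas~\ref{lem:sampling} and~\ref{lem:estimator}).} A two-line inequality implies that kernel regression is stable under changes of the labels, and that it nearly reproduces smooth targets.
\item \textbf{A short proof of the general risk bound (Thm.~\ref{thm:main}).} We obtain the theorem of Barzilai and Shamir with no added assumptions. Three of its four terms gain at least one power of the concentration coefficient, and the failure probability is smaller.
\item \textbf{A smaller variance bound in fixed dimensions (Thm.~\ref{thm:poly}).} For polynomially decaying eigenvalues, the exponent in their bound for the min-norm interpolator is halved.
\end{enumerate}

Sec.~\ref{sec:prelim} fixes the setting and reviews earlier proofs and the ideas we borrow. Sec.~\ref{sec:sampling} states the deterministic lemmas, Sec.~\ref{sec:risk} the risk bound and Sec.~\ref{sec:app} the application. Appendix~\ref{app:conc} proves the one concentration bound we need, and Appendices~\ref{app:sampling}, \ref{app:risk} and~\ref{app:app} contain the proofs for those three sections.

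\section{Preliminaries and Discussion of Past Works}\label{sec:prelim}

\subsection{Problem Set-Up}

We work in the setting of \citet{bs}. The inputs $X=(\x_1,\ldots,\x_n)$ are i.i.d.\ with law $\mu$, and the kernel has a Mercer expansion
\[
K(\x,\x')=\sum_{i=1}^p\lambda_i\psi_i(\x)\psi_i(\x'),\qquad p\le\infty.
\]
Here the $\psi_i$ are orthonormal in $L^2_\mu$, and the $\lambda_i$ are positive, summable and listed in any order. Put $\Sigma=\operatorname{diag}(\lambda_i)$ and $\phi(\x)=\Sigma^{1/2}\psi(\x)$, so that $\phi(\x)\in\ell^2$ almost surely. The matrices $\phi(X)$ and $\psi(X)$ have one row per input, and $\K=\phi(X)\phi(X)^\top$. We write $\norm{\theta}_A^2=\theta^\top A\theta$.

The labels are $y_j=f^*(\x_j)+\epsilon_j$, where the $\epsilon_j$ are i.i.d., independent of $X$ and centered, with variance $\sigma_\epsilon^2$. Any target $f^*\in L^2_\mu$ can be written as $\sum_i\theta_i^*\phi_i+f^\perp$, with $\norm{\theta^*}_\Sigma<\infty$ and $f^\perp$ orthogonal to every $\psi_i$. We allow $\theta^*\notin\ell^2$. Whenever $\norm{\theta}_\Sigma<\infty$, the vector $\phi(X)\theta$ lists the values of the $L^2_\mu$ function $\sum_i\theta_i\phi_i$ at the inputs.

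Kernel ridge regression (KRR) with parameter $\gamma_n\ge0$ returns the coefficients
\[
\hat\theta(\y)=\phi(X)^\top(\K+n\gamma_nI)^{-1}\y .
\]
For $\gamma_n=0$ and invertible $\K$, this is the min-norm interpolator. The bias and variance are
\[
B=\norm{\hat\theta(\phi(X)\theta^*)-\theta^*}_\Sigma^2,\qquad
V=\E_\epsilon\norm{\hat\theta(\epsilon)}_\Sigma^2 .
\]
When $f^\perp=0$, the excess risk is $B+V$. Remark~\ref{rem:perp} covers the excess risk for general $f^\perp$.

\subsection{Past Proofs and Related Ideas}

\begin{itemize}
\item \textbf{Decomposing the Estimator:} The proof in \citet[Appendices B and D]{bs} adapts that of \citet{tsigler}. It derives an equation for the head of $\hat\theta$, weighted by the inverse of the regularized tail kernel matrix. It then uses the Sherman--Morrison--Woodbury formula to control how much of the head signal enters the tail of $\hat\theta$. This gives a five-term bias bound, and the probabilistic part must control both extreme eigenvalues of the head Gram matrix and two traces. \citet{cheng} build on the same inequalities. Our proof needs neither the equation for the head nor the inversion formula, and it uses only a lower bound on the head Gram matrix.

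\item \textbf{Other Routes to Similar Bounds:} \citet{mcrae} give a simple deterministic analysis, which treats both Gram matrices as perturbations of multiples of the identity. It is stated for targets spanned by the head. If the regularized tail matrix has condition number $\kappa$, it requires the normalized head Gram matrix to be within $1/(\kappa+1)$ of the identity. The theorem we prove has no such restriction. \citet{gls} analyze KRR through a Dvoretzky--Milman theorem and a restricted isomorphy property, under different assumptions.

\item \textbf{Ideas That We Borrow:} Inequalities of the form of Lemma~\ref{lem:sampling} are called sampling inequalities in approximation theory, where they are applied to both interpolation and penalized least squares \citep{wendland}. Playing the least singular value of the head against the norm of the tail is the method of \citet{krieg} for noiseless least squares. For Gaussian data, the optimistic rates of \citet{zhou} likewise bound the test error by the training error and a norm, and yield benign overfitting. Comparing population and regularized empirical covariances is standard for ridge regression \citep{caponnetto,hsu}, and has also been used for noiseless problems with vanishing ridge \citep{li,long}. Lemma~\ref{lem:estimator}(ii) is a form of the usual bias argument in that literature. The proof of Lemma~\ref{lem:chernoff} is due to \citet{aw}.
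\end{itemize}

Our contribution is the observation that these tools, applied at the level $\gamma_+$ defined below, give the whole theorem of Barzilai and Shamir, including noisy interpolation.

\subsection{Additional Notations and Definitions}

Fix $1\le k<p$. The subscript $\le k$ selects the first $k$ features, and $>k$ selects the others. For instance, $\K_{>k}=\phi_{>k}(X)\phi_{>k}(X)^\top$. We write $\mu_1(A)\ge\mu_2(A)\ge\cdots$ for the eigenvalues of $A$, $\norm{\cdot}$ for the Euclidean or operator norm, and $\norm{\cdot}_{\HS}$ for the Hilbert--Schmidt norm. A tilde on asymptotic notation hides powers of $\log n$.

\begin{definition}[\citealp{bartlett,bs}]\label{def:params}
The effective ranks are
\[
r_k(\Sigma)=\frac{\tr(\Sigma_{>k})}{\norm{\Sigma_{>k}}},\qquad
R_k(\Sigma)=\frac{\tr(\Sigma_{>k})^2}{\tr(\Sigma_{>k}^2)} .
\]
With the infimum and supremum taken up to $\mu$-null sets, let
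\[
\alpha_k=\inf_\x\frac{\norm{\phi_{>k}(\x)}^2}{\tr(\Sigma_{>k})},\qquad
\beta_k=\sup_\x\max\left\{\frac{\norm{\psi_{\le k}(\x)}^2}{k},\
\frac{\norm{\phi_{>k}(\x)}^2}{\tr(\Sigma_{>k})},\
\frac{\norm{\Sigma_{>k}^{1/2}\phi_{>k}(\x)}^2}{\tr(\Sigma_{>k}^2)}\right\}.
\]
The concentration coefficient is $\rho=\rho_{k,n}=\gamma_+/\gamma_-$, where
\[
\gamma_-=\gamma_n+\mu_n\left(\tfrac1n\K_{>k}\right),\qquad
\gamma_+=\gamma_n+\mu_1\left(\tfrac1n\K_{>k}\right)+\norm{\Sigma_{>k}} .
\]
\end{definition}

Clearly $\rho\ge1$. Also $\beta_k\ge1$, since each ratio in its definition has mean one. The bounds below are vacuous if $\beta_k=\infty$ or $\gamma_-=0$, so we only consider $\beta_k<\infty$ and samples with $\gamma_->0$. Finally, set
\[
F=n^{-1/2}\phi(X),\qquad M=FF^\top+\gamma_nI,\qquad G=F^\top M^{-1}.
\]
Then $\hat\theta(\y)=G\y/\sqrt n$. Since $\K\succeq\K_{>k}$, we have $M\succeq\gamma_-I$.

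\section{A Sampling Inequality for Kernels}\label{sec:sampling}

The results of this section are deterministic. They apply to any sample that satisfies
\begin{equation}\label{eq:head}
\psi_{\le k}(X)^\top\psi_{\le k}(X)\succeq\tfrac n2I .
\end{equation}
Under Eq.~\eqref{eq:head}, a function with a large head can be small on the sample only if its tail cancels the head there. Such a cancellation requires a large RKHS norm.

\begin{lemma}[Sampling inequality]\label{lem:sampling}
If Eq.~\eqref{eq:head} holds, then for every $\theta\in\ell^2$,
\[
\norm{\theta}_\Sigma^2\le4\left(\norm{F\theta}^2+\gamma_+\norm{\theta}^2\right).
\]
\end{lemma}

The right-hand side involves only the two norms in the KRR objective, and no longer separates the head of $\theta$ from its tail. This makes the next lemma quick to prove.

\begin{lemma}[Stability and reproduction]\label{lem:estimator}
If Eq.~\eqref{eq:head} holds, then:
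\begin{enumerate}
\item[(i)] $\norm{Gu}_\Sigma^2\le8\rho\norm{u}^2$ for every $u\in\R^n$.
\item[(ii)] $\norm{\theta-GF\theta}_\Sigma\le4\gamma_+\norm{\theta}_{\Sigma^{-1}}$ for every $\theta\in\ell^2$ with $\norm{\theta}_{\Sigma^{-1}}<\infty$.
\end{enumerate}
\end{lemma}

\section{Excess Risk of Kernel Regression}\label{sec:risk}

Lemma~\ref{lem:estimator} accounts for three of the four terms in the risk bound. Part (ii) handles the head of the target. Part (i) handles the tail of the target, viewed as a perturbation of the labels, and also the variance of each head coordinate. The variance of the tail coordinates needs only $M\succeq\gamma_-I$.

\begin{theorem}\label{thm:main}
Suppose that $16\beta_kk\log(k)\le n$, and let $\delta\in(0,1)$. With probability at least $1-\delta-2\exp\left(-\frac{n}{16\beta_kk}\right)$, both of the following hold:
\begin{align}
V&\le\sigma_\epsilon^2\left(8\rho\,\frac kn+2\rho^2\min\left(\frac{r_k(\Sigma^2)}{n},\frac{n}{\alpha_k^2R_k(\Sigma)}\right)\right),\label{eq:V}\\
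B&\le32\left(\frac{\rho}{\delta}\norm{\theta^*_{>k}}_{\Sigma_{>k}}^2+\rho^2\norm{\theta^*_{\le k}}_{\Sigma_{\le k}^{-1}}^2\left(\gamma_n+\frac{\beta_k\tr(\Sigma_{>k})}{n}\right)^2\right).\label{eq:B}
\end{align}
If $\alpha_k=0$, the minimum equals its first argument.
\end{theorem}

For comparison, \citet[Theorem 2]{bs} gives absolute constants $c,c',C_1,C_2$ such that, if $c\beta_kk\log(k)\le n$, then with probability at least $1-\delta-16\exp(-c'n/(\beta_k^2k))$,
\begin{align*}
V&\le C_1\rho^2\sigma_\epsilon^2\left(\frac kn+\min\left(\frac{r_k(\Sigma^2)}{n},\frac{n}{\alpha_k^2R_k(\Sigma)}\right)\right),\\
B&\le C_2\rho^3\left(\frac1\delta\norm{\theta^*_{>k}}_{\Sigma_{>k}}^2+\norm{\theta^*_{\le k}}_{\Sigma_{\le k}^{-1}}^2\left(\gamma_n+\frac{\beta_k\tr(\Sigma_{>k})}{n}\right)^2\right).
\end{align*}
As $\rho,\beta_k\ge1$, Thm.~\ref{thm:main} implies this statement with $c=16$, $c'=1/16$, $C_1=8$ and $C_2=32$.

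\begin{remark}\label{rem:perp}
If $f^\perp\ne0$, its values also enter the labels. In the proof, this only replaces the vector $Ft$ by $Ft+f^\perp(X)/\sqrt n$, which adds $\norm{f^\perp}_{L^2_\mu}^2$ to its expected squared norm. The excess risk is therefore at most $\norm{f^\perp}_{L^2_\mu}^2$ plus the right-hand sides of Eqs.~\eqref{eq:V} and~\eqref{eq:B}, with $\norm{f^\perp}_{L^2_\mu}^2$ added to $\norm{\theta^*_{>k}}_{\Sigma_{>k}}^2$.
\end{remark}

\section{Application: Nearly Tempered Overfitting in Fixed Dimensions}\label{sec:app}

For interpolation in a fixed dimension, $\rho$ may grow polynomially with $n$, so its exponent affects the rates.

\begin{theorem}\label{thm:poly}
Let $\lambda_i=\Theta(i^{-1-a})$ with $a>0$, let $\alpha_k,\beta_k=\Theta(1)$ as $k\to\infty$, and take $\gamma_n=0$. For $\delta\in(0,1)$, with probability at least $1-\delta-\bigo(1/\log n)$,
\[
V\le\sigma_\epsilon^2\,\tilde\bigo(n^a).
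\]
If in addition $\theta_i^*=\bigo(i^{-r})$ with $r>0$, then on the same event
\[
B\le\frac1\delta\,\tilde\bigo\left(n^{-\min(2r,\,2+2a)}\right).
\]
\end{theorem}

For the same kernels, \citet[Theorem 4]{bs} obtain $V\le\sigma_\epsilon^2\tilde\bigo(n^{2a})$ and, when $r>a$, the bias exponent $\min(2r-2a,2-a)$. For $r>1/2$, \citet{cheng} already have the better bias exponent $\min(2r+a,2+2a)$, while keeping the variance bound $n^{2a}$. Relative to these two works, the gain is in the variance, and in the bias for $r<1/2$.

\appendix

\section{Concentration Bound}\label{app:conc}

The following is a standard matrix Chernoff bound. We include its proof, which uses the Golden--Thompson inequality: $\tr e^{A+A'}\le\tr(e^Ae^{A'})$ for real symmetric matrices $A,A'$ \citep{golden,thompson}.

\begin{lemma}\label{lem:chernoff}
Let $z_1,\ldots,z_n$ be independent copies of a random vector $z\in\R^m$ with $\norm{z}^2\le L$ almost surely, and let $S=\sum_jz_jz_j^\top$.
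\begin{enumerate}
\item[(a)] If $\E zz^\top=I$, then $\mathbb P(\mu_m(S)<n/2)\le me^{-n/(8L)}$.
\item[(b)] If $\E zz^\top\preceq I$, then $\mathbb P(\mu_1(S)>2n)\le me^{-n/(8L)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s=-1$ in (a) and $s=1$ in (b). By convexity, $e^{sx}\le1+(e^s-1)x$ on $[0,1]$, so
\[
\E e^{szz^\top/L}\preceq I+\tfrac{e^s-1}{L}\,\E zz^\top\preceq e^{(e^s-1)/L}I .
\]
Removing one summand at a time by Golden--Thompson and independence gives $\E\tr e^{sS/L}\le me^{(e^s-1)n/L}$. This trace exceeds $e^{-n/(2L)}$ on the event in (a), and $e^{2n/L}$ on the event in (b). Markov's inequality finishes the proof, since $e^{-1}-\frac12$ and $e-3$ are both less than $-\frac18$.
\end{proof}

\section{The Sampling Inequality - Proofs of Results in Sec.~\ref{sec:sampling}}\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
By Eq.~\eqref{eq:head} and the identity $F_{\le k}\theta_{\le k}=F\theta-F_{>k}\theta_{>k}$,
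\[
\norm{\theta_{\le k}}_{\Sigma_{\le k}}^2\le2\norm{F_{\le k}\theta_{\le k}}^2\le4\norm{F\theta}^2+4\mu_1\left(\tfrac1n\K_{>k}\right)\norm{\theta}^2 .
\]
Now add $\norm{\theta_{>k}}_{\Sigma_{>k}}^2\le\norm{\Sigma_{>k}}\norm{\theta}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimator}]
(i) The symmetric matrix $FG=I-\gamma_nM^{-1}$ has its eigenvalues in $[0,1]$, and $G^\top G=M^{-1}FF^\top M^{-1}\preceq M^{-1}\preceq\gamma_-^{-1}I$. So Lemma~\ref{lem:sampling} gives
\[
\norm{Gu}_\Sigma^2\le4\left(1+\gamma_+/\gamma_-\right)\norm{u}^2\le8\rho\norm{u}^2 .
\]

(ii) Let $w=M^{-1}F\theta$, so that the error is $\zeta=\theta-F^\top w$. Then $F\zeta=Mw-FF^\top w=\gamma_nw$, and hence
\[
\langle\zeta,\theta\rangle=\norm{\zeta}^2+\langle F\zeta,w\rangle=\norm{\zeta}^2+\gamma_n\norm{w}^2 .
\]
By Lemma~\ref{lem:sampling}, the bound $\gamma_n\le\gamma_+$ and Cauchy--Schwarz,
\[
\norm{\zeta}_\Sigma^2\le4\left(\gamma_n^2\norm{w}^2+\gamma_+\norm{\zeta}^2\right)\le4\gamma_+\langle\zeta,\theta\rangle\le4\gamma_+\norm{\zeta}_\Sigma\norm{\theta}_{\Sigma^{-1}} .\qedhere
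\]
\end{proof}

\section{Upper Bounds for the Risk - Proofs of Results in Sec.~\ref{sec:risk}}\label{app:risk}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Write $\theta^*=h+t$, where $h=(\theta^*_{\le k},0)$ and $t=(0,\theta^*_{>k})$. We work on the event that Eq.~\eqref{eq:head} holds together with
\begin{equation}\label{eq:events}
\norm{\Sigma_{>k}^{1/2}F_{>k}^\top}_{\HS}^2\le2\tr(\Sigma_{>k}^2),\qquad
\norm{Ft}^2\le\tfrac1\delta\norm{t}_\Sigma^2 .
\end{equation}
This event has the claimed probability:
\begin{itemize}
\item By Lemma~\ref{lem:chernoff}(a) with $z=\psi_{\le k}(\x)$ and $L=\beta_kk$, Eq.~\eqref{eq:head} fails with probability at most $ke^{-n/(8\beta_kk)}\le e^{-n/(16\beta_kk)}$.
\item By Lemma~\ref{lem:chernoff}(b) with the scalar $z=\norm{\Sigma_{>k}^{1/2}\phi_{>k}(\x)}/\tr(\Sigma_{>k}^2)^{1/2}$ and $L=\beta_k$, the first bound in Eq.~\eqref{eq:events} fails with probability at most $e^{-n/(8\beta_k)}$.
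\item By Markov's inequality and $\E\norm{Ft}^2=\norm{t}_\Sigma^2$, the second fails with probability at most $\delta$.
\end{itemize}
The diagonal entry $\frac1n\norm{\phi_{>k}(\x_1)}^2$ of $\frac1n\K_{>k}$ lies between the extreme eigenvalues of that matrix. Since $\gamma_+=\rho\gamma_-$, it follows that almost surely
\begin{equation}\label{eq:level}
\max\left(\norm{\Sigma_{>k}},\frac{\alpha_k\tr(\Sigma_{>k})}{n}\right)\le\gamma_+\le\rho\left(\gamma_n+\frac{\beta_k\tr(\Sigma_{>k})}{n}\right).
\end{equation}

\emph{Variance.} We have $V=\frac{\sigma_\epsilon^2}{n}\norm{\Sigma^{1/2}G}_{\HS}^2$. By Lemma~\ref{lem:estimator}(i), each of the first $k$ rows of $\Sigma^{1/2}G$ has squared norm at most $\norm{\Sigma^{1/2}G}^2\le8\rho$. The other rows form $\Sigma_{>k}^{1/2}F_{>k}^\top M^{-1}$, and $\norm{M^{-1}}\le1/\gamma_-=\rho/\gamma_+$. So by Eq.~\eqref{eq:events},
\[
V\le\frac{\sigma_\epsilon^2}{n}\left(8\rho k+2\rho^2\,\frac{\tr(\Sigma_{>k}^2)}{\gamma_+^2}\right).
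\]
The lower bound in Eq.~\eqref{eq:level} turns this into Eq.~\eqref{eq:V}.

\emph{Bias.} We have $\theta^*-GF\theta^*=(h-GFh)+t-G(Ft)$. Apply Lemma~\ref{lem:estimator}(ii) to $h$, and Lemma~\ref{lem:estimator}(i) to the vector $Ft\in\R^n$ (this does not require $t\in\ell^2$). Using Eq.~\eqref{eq:events} and $1+\sqrt8\le4$,
\begin{equation}\label{eq:bias}
\sqrt B\le4\gamma_+\norm{h}_{\Sigma^{-1}}+\norm{t}_\Sigma+\sqrt{8\rho}\,\norm{Ft}
\le4\left(\gamma_+\norm{h}_{\Sigma^{-1}}+\sqrt{\rho/\delta}\,\norm{t}_\Sigma\right).
\end{equation}
Squaring and using the upper bound in Eq.~\eqref{eq:level} gives Eq.~\eqref{eq:B}.
\end{proof}

\section{Application - Proofs of Results in Sec.~\ref{sec:app}}\label{app:app}

This appendix is not needed for Thm.~\ref{thm:main}. The idea of bounding $\rho$ by cutting the spectrum a second time, near $n^2$, is from \citet{bs}.

\begin{proof}[Proof of Thm.~\ref{thm:poly}]
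We may assume that $n$ is large. Take $k=\lfloor n/\log^2n\rfloor$ and $k'=\lceil n^2\log n\rceil$. The eigenvalue decay gives
\[
\norm{\Sigma_{>j}}=\Theta(j^{-1-a}),\qquad\tr(\Sigma_{>j})=\Theta(j^{-a}),\qquad\tr(\Sigma_{>j}^2)=\Theta(j^{-1-2a}).
\]

Let $\tau=\tr(\Sigma_{>k'})/n=\tilde\Theta(n^{-1-2a})$. The diagonal entries of $\frac1n\K_{>k'}$ lie in $[\alpha_{k'}\tau,\beta_{k'}\tau]$. Each off-diagonal entry has second moment $\tr(\Sigma_{>k'}^2)/n^2$, so the off-diagonal part $\Delta$ satisfies
\[
\E\norm{\Delta}_{\HS}^2\le\tr(\Sigma_{>k'}^2)=\bigo(\tau^2/\log n).
\]
By Markov's inequality, $\norm{\Delta}\le\alpha_{k'}\tau/2$ with probability $1-\bigo(1/\log n)$. In that case, all eigenvalues of $\frac1n\K_{>k'}$ are $\Theta(\tau)$.

Next, apply Lemma~\ref{lem:chernoff}(b) to $z=(\phi_i(\x))_{k<i\le k'}/\norm{\Sigma_{>k}}^{1/2}$, with $L=\beta_kr_k(\Sigma)=\bigo(k)$. With probability $1-k'e^{-\Omega(\log^2n)}$, the positive semidefinite matrix $\frac1n(\K_{>k}-\K_{>k'})$ has norm at most $2\norm{\Sigma_{>k}}$. On these two events,
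\[
\gamma_-=\Omega(\tau),\qquad\gamma_+\le3\norm{\Sigma_{>k}}+\bigo(\tau)=\tilde\bigo(n^{-1-a}),\qquad\rho=\tilde\bigo(n^a).
\]

Our choice of $k$ satisfies $16\beta_kk\log(k)\le n$. We intersect with the event in the proof of Thm.~\ref{thm:main}, which has probability at least $1-\delta-e^{-\Omega(\log^2n)}$. Lemma~\ref{lem:estimator}(i) with $u=\epsilon/\sqrt n$ then gives $V\le8\rho\sigma_\epsilon^2=\sigma_\epsilon^2\tilde\bigo(n^a)$. For the bias,
\[
\norm{t}_\Sigma^2=\bigo(k^{-2r-a}),\qquad
\norm{h}_{\Sigma^{-1}}^2=\bigo\Big(\sum_{i\le k}i^{1+a-2r}\Big)=\tilde\bigo\left(1+n^{2+a-2r}\right).
\]
Substituting into Eq.~\eqref{eq:bias} yields $B\le\tilde\bigo\left(n^{-2-2a}+n^{-2r-a}\right)+\frac1\delta\tilde\bigo\left(n^{-2r}\right)$, which proves the claim.
\end{proof}

\end{document}
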